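# Optimal Regret of Differentially Private Unknown Worker Recruitment for Every Observation Window

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform with budget $B$ must recruit workers of unknown quality while keeping the observed qualities private. Zhao et al. required each recruitment decision to be $\delta$-differentially private and proved a regret bound of $O(\log^2 B)$. Later algorithms, which protect the whole decision sequence, pay a term of order $(\ln B)/\delta$ per suboptimal worker. We show that this term is unnecessary under the original definition. Our first algorithm, DPC, replaces it by $O(1/\delta)$ and attains the optimal *non-private* coefficient of $\ln B$, for arbitrary costs and arbitrary quality distributions on $[0,1]$. We then require every $w$ consecutive decisions to be jointly $\delta$-private. A second algorithm, DPW, and a matching lower bound give the exact leading term of the optimal regret for every $w$, whenever $\delta\ln B\to\infty$. The non-private coefficient is attainable on all instances if and only if $\ln(e+\delta w)/\delta=o(\ln B)$.

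**Index Terms**—Budgeted bandit, differential privacy, mobile crowdsensing, optimal regret

## 1 Introduction

A Mobile CrowdSensing (MCS) platform pays mobile workers to collect data. It seldom knows their Qualities of Completing tasks (QoCs) beforehand, so it must learn them while spending its budget. Its recruitment decisions are published, and they can reveal the QoC values it has observed.

Zhao et al. [1] cast this problem as a budgeted multi-armed bandit game. They adopted the privacy definition of [2], under which one changed observation alters the law of each single decision by a factor of at most $e^\delta$. Their main result [1, Theorem 4.6] bounds the regret of their DPU algorithm by $O(\log^2B)$.

The strongest later guarantees that imply this definition protect the entire decision sequence. For unit costs, their regret is the non-private order plus $O((\ln B)/\delta)$ per suboptimal worker [4], [5]. That term is unavoidable for whole-sequence privacy [6], and the exact constant is known for Bernoulli rewards [7]. These lower bounds do not apply to the definition used in [1], whose problem-dependent regret was listed as open in [3].

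This paper settles that question. Since an eavesdropper may watch more than one decision, we also solve the problem in which any $w$ consecutive decisions must be jointly private.

**A Toy Example.** Two workers of unit cost complete a task with probabilities $0.8$ and $0.4$, and $\delta=0.1$. The optimal regret is about $1.05\ln B$ without privacy and about $10.21\ln B$ under whole-sequence privacy [7]. We show that against an observer of $w=B^\alpha$ consecutive decisions it is about $\max\{1.05,\,10.21\alpha\}\ln B$. Thus the privacy required in [1] costs nothing to first order, and neither does protecting $B^{0.1}$ decisions at a time.

The contributions are the following.

1) We propose the Differentially Private Count-reinforced (DPC) algorithm. It satisfies the definition of [1], even if the changed record names a different worker. Its regret is logarithmic at every budget, with a privacy term that does not depend on $B$ (Theorem 3.6).
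2) We prove that DPC attains the optimal non-private constant whenever $\delta\ln B\to\infty$ (Theorem 3.7).
3) We propose the Differentially Private Windowed (DPW) algorithm for arbitrary $w$, and prove that its leading regret term is optimal (Theorems 4.5 and 5.4).
4) We characterize the pairs $(\delta,w)$ for which privacy is free to first order (Theorem 5.5).

Section 2 gives the model, and Sections 3 and 4 present the algorithms. Section 5 evaluates them against lower bounds. Sections 6 to 8 contain related works, limitations and the conclusion.

## 2 Models and Problem

### 2.1 System Overview

There are $N\ge2$ workers with known costs, scaled so that $1=\min_ic_i\le\max_ic_i=\kappa$. The budget is $B\ge2$, and $T=\lfloor B\rfloor$.

**Definition 2.1 (Instance).** An instance $\nu$ assigns to worker $i$ an unknown QoC distribution $\nu_i$ on $[0,1]$ with mean $q_i$. The worker's *density* is $\rho_i=q_i/c_i$. We fix a worker $*$ of maximal density and write $\sigma_i=\rho_*-\rho_i\in[0,1]$. Ties are allowed.

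In slot $t\le T$ the platform proposes a worker $a_t$. If $c_{a_t}$ exceeds the residual budget, the process ends. Otherwise the platform pays and receives an independent reward $x_t\sim\nu_{a_t}$. We write $y_t=x_t/c_{a_t}\in[0,1]$.

### 2.2 Differentially Private Multi-Armed Bandit Model

A policy is a sequence of conditional distributions $\Psi_t(a_t\mid a_{<t},x_{<t})$, defined on all histories.

**Definition 2.2 ($(\delta,w)$-Privacy).** Let $1\le w\le T$. A policy is $(\delta,w)$-private if, for all $t\le t'<t+w$, all worker sequences $a$, and all reward sequences $x,x'$ that differ in one slot,
$$\prod_{\tau=t}^{t'}\Psi_\tau(a_\tau\mid a_{<\tau},x_{<\tau})\le e^\delta\prod_{\tau=t}^{t'}\Psi_\tau(a_\tau\mid a_{<\tau},x'_{<\tau}).$$

The case $w=1$ is the definition of [1], [2], and the case $w=T$ implies whole-sequence $\delta$-privacy. In [1] the history is written as reward vectors whose nonzero coordinate identifies the recruited worker. That wording also admits the following stronger reading of the case $w=1$.

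**Definition 2.3 (Record Privacy).** A policy is $\delta$-record-private if replacing one past pair $(a_\tau,x_\tau)$ by any other pair changes every $\Psi_t(i\mid\cdot)$ by a factor of at most $e^\delta$.

### 2.3 Problem Formalization

The goal is to minimize the regret $R=B\rho_*-\mathbb E\sum_tx_t$. The best policy that knows the instance earns between $B\rho_*-1$ and $B\rho_*$, so $R$ is within $1$ of the regret in [1].

Let $z_i$ count the recruitments of worker $i$. Then $R$ equals $\sum_ic_i\sigma_i\mathbb Ez_i$ plus $\rho_*$ times the expected unspent budget. Hence
$$\sum_ic_i\sigma_i\mathbb Ez_i\le R\le\kappa+\sum_ic_i\sigma_i\mathbb Ez_i.\tag{1}$$
If $\rho_i$ exceeds all other densities by at least $g$, the same identity gives
$$R\ge g\,\mathbb E[B-c_iz_i].\tag{2}$$
In upper bounds we run the policy for $T$ slots regardless of the budget, which can only increase each $z_i$.

Let $X\sim\nu_i$, let $q_i<\mu<1$, and let $\epsilon\in(0,\infty]$. Define
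$$D_\epsilon(\nu_i,\mu)=\sup_{u\ge0}\Big\{\mathbb E\min\{\ln(1+u(1-X)),\epsilon\}-\ln(1+u(1-\mu))\Big\}.\tag{3}$$
The objective is 1-Lipschitz in $u$. Write $\bar\epsilon=\min\{\epsilon,1\}$. Then
$$\tfrac12\bar\epsilon(\mu-q_i)^2\le D_\epsilon(\nu_i,\mu)\le\min\Big\{\epsilon,\ln\frac1{1-\mu}\Big\},\tag{4}$$
where the lower bound follows by taking $u=\bar\epsilon(\mu-q_i)$ and using $s-s^2/2\le\ln(1+s)\le s$.

The duality of Honda and Takemura [10] (see also [11]) states, after a change of variable, that
$$D_\infty(\nu_i,\mu)=\inf\{\mathrm{KL}(\nu_i\|\nu'):\nu'\text{ is a law on }[0,1]\text{ with mean above }\mu\}.\tag{5}$$

**TABLE 1: Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal I$ | $\{i:\sigma_i>0,\ c_i\rho_*<1\}$ |
| $K_i,\ D_i$ | $D_\infty(\nu_i,c_i\rho_*)$ and $D_\delta(\nu_i,c_i\rho_*)$, for $i\in\mathcal I$ |
| $L,\ \ell,\ \Lambda$ | $\ln(NB)$, $\ \ln(e+\delta w)$, and $L+\ell/\delta$ |
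| $M,\ \mathcal U$ | $20+\lceil\ln(1+\delta L)\rceil$ and $\{j/M:1\le j\le M^2\}$ |

The non-private constant and the target regret are
$$C(\nu)=\sum_{i\in\mathcal I}\frac{c_i\sigma_i}{K_i},\qquad\Gamma=\sum_{i\in\mathcal I}c_i\sigma_i\max\Big\{\frac{\ln B}{K_i},\frac{\ell}{D_i}\Big\}.$$

In asymptotic statements $B\to\infty$, while $N$, the costs and $\nu$ are fixed. The parameters $w$ and $\delta$ may depend on $B$, with $\delta$ bounded above. By (4), $D_i=\Theta(\delta)$, so $\Gamma=\Theta(\Lambda)$ unless $\mathcal I$ is empty. We often assume
$$\delta\ln B\to\infty,\tag{6}$$
which holds for every fixed $\delta$. Under (6), $M\to\infty$ and every fixed power of $M$ is $o(\delta L)$.

## 3 The DPC Bandit Algorithm

This section treats $w=1$. We assume $\delta\le1$, since a larger value can be replaced by $1$.

### 3.1 The Count-Reinforced Bandit Policy

DPC samples workers by the exponential mechanism [12]. A penalty based only on a worker's $O(\ln B)$ rewards can lower its probability by no more than a factor $B^{-O(\delta)}$, which is too little. However, a mild penalty makes the worker's recruitment count fall behind. The lag has bounded sensitivity and keeps growing, so DPC uses it as a second penalty.

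The algorithm has three phases. The second lasts $n_0=\lceil ML\rceil$ slots, and $S_0$ is the sum of its values $y_\tau$. For $1\le j\le N$, let $n_j$ and $S_j$ be the number and the sum of worker $j$'s values $y_\tau$ in the third phase so far. Put $r(n)=\sqrt{L(n+L)}$.

For $\theta\in[0,1]$, the evidence that $\rho_*>\theta$ is
$$U(\theta)=\max_{0\le j\le N}\{S_j-n_j\theta-r(n_j)\}.$$
The evidence that $\rho_i<\theta$ is $W_i(\theta)=\infty$ if $c_i\theta>1$. Otherwise it is
$$W_i(\theta)=\max\Big\{n_i\theta-S_i-r(n_i),\ \frac{V_i(\theta)-L-2\ln M}{M}\Big\},$$
$$V_i(\theta)=\max_{u\in\mathcal U}\sum_\tau\ln\frac{1+u(1-x_\tau)}{1+u(1-c_i\theta)},$$
where $\tau$ runs over the third-phase slots of worker $i$. The function $U$ is nonincreasing and $W_i$ is nondecreasing.

**Definition 3.1 (Penalty).** With $\Theta=\{0,1/T,\dots,1\}$, the penalty of worker $i$ is
$$s_i=\max\Big\{0,\ \ \tfrac13\max_{1\le j\le N}n_j-n_i-2L,\ \ \max_{\theta\in\Theta}\min\{U(\theta),W_i(\theta)\}\Big\}.$$

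### 3.2 The Detailed DPC Algorithm

**Algorithm 1 (DPC).**

1. Recruit every worker $\lceil M/\delta\rceil$ times in a fixed order. Let $F_i$ be the sum of worker $i$'s values $y_\tau$.
2. In each of the next $n_0$ slots, draw worker $i$ with probability proportional to $e^{\delta F_i/3}$.
3. In each remaining slot, draw worker $i$ with probability proportional to $e^{-\delta s_i/3}$.

All draws use fresh randomness. With running sums, each slot takes $O(NTM^2)$ operations.

### 3.3 Performance Analysis

**Theorem 3.2.** *DPC is $\delta$-record-private, and hence $(\delta,1)$-private.*

*Proof:* The phase depends only on the slot number. Replace one record.

Each $F_i$, $n_j$ and $S_j-n_j\theta$ changes by at most $1$, and each $r(n_j)$ by at most $1/2$. For fixed $u$, the summands of $V_i(\theta)$ lie in an interval that contains $0$ and has length $\ln(1+u)\le M$. So $V_i(\theta)/M$ changes by at most $1$.

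Maxima and minima preserve these bounds, and therefore each $s_i$ changes by at most $3/2$. Every weight, and also the normalizing sum, changes by a factor of at most $e^{\delta/2}$. ■

**Lemma 3.3.** *In each slot of Phase 2, a suboptimal worker $i$ is drawn with probability at most $2e^{-M\sigma_i^2/6}$.*

*Proof:* Let $n=\lceil M/\delta\rceil\ge M$. By Hoeffding's inequality, $F_*-F_i\ge n\sigma_i/2$ except with probability $e^{-n\sigma_i^2/4}$. When this holds, $i$ is drawn with probability at most $e^{-\delta n\sigma_i/6}$. ■

For a slot $t$ of Phase 3, let $G_t$ be the event that, just before that slot, $s_*=0$ and $|S_j-n_j\rho_j|\le r(n_j)$ for $1\le j\le N$.

**Lemma 3.4.** *With probability at least $1-5/(NB)$, all events $G_t$ hold.*

*Proof:* Let $t_0$ be the first slot with $s_*>0$. We exclude four events.

(a) At some time $|S_j-n_j\rho_j|>r(n_j)$ for some $j\ge1$. By Hoeffding's inequality and a union bound over $j$ and $n_j\le T$, this has probability at most $2NTe^{-2L}\le2/(NB)$.

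(b) $S_0>n_0\rho_*+r(n_0)$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2L}$.

(c) At some time $V_*(\rho_*)>L+2\ln M$. For each of the $M^2$ values of $u$, the exponential of the sum is a mean-one martingale. Ville's maximal inequality bounds the probability by $e^{-L}$.

(d) For some $j\ne*$, $n_j/3-n_*>2L$ just before some slot $t\le t_0$. While $s_*=0$, worker $*$ is at least as likely to be drawn as $j$. Since $e^{1/3}-1\le1-e^{-1}$, the process $e^{n_j/3-n_*}$ stopped at $t_0$ is a supermartingale. The probability is therefore at most $Ne^{-2L}$.

These probabilities sum to at most $5/(NB)$. Outside the four events, $U(\rho_*)\le0$ and $W_*(\rho_*)\le0$ at all times. By monotonicity, $\min\{U(\theta),W_*(\theta)\}\le0$ for every $\theta$. The count term of $s_*$ is also nonpositive at $t_0$. Hence $t_0$ does not exist. ■

**Lemma 3.5.** *Let $\sigma_i>0$ and $m_i=1728L/\sigma_i^2$. On $G_t$, if $n_*\ge m_i$, then $s_i\ge\sigma_in_*/36$.*

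*Proof:* If $n_i\le n_*/6$, the count term gives $s_i\ge n_*/6-2L\ge n_*/12$.

Otherwise, both $n_i$ and $n_*$ are at least $288L/\sigma_i^2$. For such $n$ we have $r(n)\le\sqrt{2Ln}\le n\sigma_i/12$. Since $T\ge m_i\ge3/\sigma_i$, some $\theta\in\Theta$ lies in $[\rho_i+\sigma_i/3,\ \rho_*-\sigma_i/3]$. At this point
$$U(\theta)\ge n_*\sigma_i/3-2r(n_*)\ge n_*\sigma_i/6,$$
and likewise $W_i(\theta)\ge n_i\sigma_i/6\ge n_*\sigma_i/36$. ■

**Theorem 3.6.** *For every instance, every $B\ge2$ and every $\delta\in(0,1]$, DPC satisfies*
$$R\le\kappa+\sum_{i:\sigma_i>0}c_i\Big(\frac{1750\ln(NB)}{\sigma_i}+\frac{130}{\delta}\Big).$$

*Proof:* Fix a suboptimal worker $i$. Phase 1 recruits it at most $L+22/\delta$ times. By Lemma 3.3, Phase 2 contributes at most $4MLe^{-M\sigma_i^2/6}\le9L/\sigma_i^2$ in expectation.

In Phase 3, the slots where $G_t$ fails contribute at most $5/N$ in expectation, by Lemma 3.4. On $G_t$, the probability of drawing $i$ is $e^{-\delta s_i/3}$ times that of drawing $*$. Thus, for any events $E_t\subseteq G_t$ determined before slot $t$,
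$$\mathbb E\sum_t\mathbf 1\{E_t,a_t=i\}=\mathbb E\sum_t\mathbf 1\{E_t,a_t=*\}\,e^{-\delta s_i/3}.\tag{7}$$
Each value of $n_*$ occurs in at most one nonzero term on the right. At most $m_i+1$ of these terms have $n_*<m_i$. By Lemma 3.5, the others sum to at most
$$\sum_{n\ge1}e^{-\delta\sigma_in/108}\le\frac{108}{\delta\sigma_i}.\tag{8}$$
Taking $E_t=G_t$ and adding the three phases gives $\mathbb Ez_i\le1750L/\sigma_i^2+130/(\delta\sigma_i)$. Now apply (1). ■

**Theorem 3.7.** *Under (6), DPC satisfies $\limsup R/\ln B\le C(\nu)$ on every instance.*

*Proof:* Fix a suboptimal worker $i$, set $K_i=\infty$ if $i\notin\mathcal I$, and fix $0<k<k'<K_i$. Let $\zeta=\min\{1,(k'/k-1)/2\}$. We claim that, on an event $H$ of probability $1-o(1)$,
$$s_i\ge\zeta L/M\quad\text{whenever }n_i\ge L/k.\tag{9}$$

First we choose a level $\theta_0\in(0,\rho_*)$. If $c_i\rho_*>1$, take $\theta_0>1/c_i$, so that $W_i(\theta_0)=\infty$. Otherwise there is $u_0>0$ with
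$$\mathbb E_{X\sim\nu_i}\ln(1+u_0(1-X))-\ln(1+u_0(1-c_i\rho_*))>k'.$$
This follows from (3) if $c_i\rho_*<1$. If $c_i\rho_*=1$, then $q_i<1$ and any large $u_0$ works. By continuity, the inequality persists when $\rho_*$ is replaced by some $\theta_0<\rho_*$.

Rounding $u_0$ to $\mathcal U$ changes each summand by at most $1/M$. By the strong law of large numbers, with probability $1-o(1)$ we have $V_i(\theta_0)\ge k'n_i$ for all $n_i\ge L/k$. For large $B$ this gives $W_i(\theta_0)\ge\zeta L/M$.

Next fix $\theta_1\in(\theta_0,\rho_*)$. By Lemma 3.3, the expected fraction of suboptimal draws in Phase 2 tends to zero. The sum of $y_\tau-\rho_{a_\tau}$ over that phase has mean zero and variance at most $n_0$. Hence $S_0/n_0\to\rho_*$ in probability. Since $n_0/L\to\infty$, we get $U(\theta_1)\ge L$ with probability $1-o(1)$. A point of $\Theta$ between $\theta_0$ and $\theta_1$ now proves (9).

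Phases 1 and 2 contribute $O(M/\delta)+4MLe^{-M\sigma_i^2/6}=o(L)$ to $\mathbb Ez_i$. For Phase 3, use (7) with $E_t=G_t\cap\{n_i\ge L/k\}$, together with (8) and (9). Its contribution is at most
$$\frac Lk+1+\frac5N+(m_i+1)\big(e^{-\delta\zeta L/(3M)}+\mathbb P(H^c)\big)+\frac{108}{\delta\sigma_i}=\frac Lk+o(L).$$
Let $k\uparrow K_i$ and apply (1). ■

## 4 The DPW Bandit Algorithm

### 4.1 The Screen-and-Confirm Bandit Policy

DPW estimates the instance, tests the estimate on fresh data, and commits if the test succeeds, in the manner of [15]. It uses the same test samples at two confidence levels.

A *screening* test is private within one window. It is only reliable enough to justify following the estimated best worker for a few windows. A *confirmation* test has non-private efficiency, and its outcome is released gradually, one bit per worker and window.

All information is released through coins. To *toss* a real number $s$, the platform uses one slot. It recruits worker 1 ("heads") with probability $\phi(s)=1/(1+e^{-s})$, recruits worker 2 ("tails") otherwise, and ignores the reward. Both $\ln\phi$ and $\ln(1-\phi)$ are 1-Lipschitz. Moreover, $\phi(s)\le e^s$ and $1-\phi(s)\le e^{-s}$.

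For $g:[0,1]\to[0,1]$, the routine $\mathrm{Est}(i,g)$ estimates the mean of $g$ under $\nu_i$. For each $j=1,\dots,M^4$, it collects $k=\lceil2M^9/\bar\delta\rceil$ fresh rewards of worker $i$ and tosses $\delta\sum_\tau(g(x_\tau)-j/M^4)$. It returns the fraction of heads.

### 4.2 The Detailed DPW Algorithm

Put $\ell_\delta=\ell$ and $\ell_\infty=(1+1/M)L$. A restart begins a new *attempt* at Step 1 and discards all earlier data.

**Algorithm 2 (DPW).**

1. Compute $\hat\rho_i=\mathrm{Est}(i,x\mapsto x/c_i)$ for every $i$. Choose a *leader* $v$ maximizing $\hat\rho_i$, and let $\theta=\hat\rho_v$. For the leader, transform rewards by $Y=X$ and set $b_v=c_v(\theta-2/M)$. For $i\ne v$, use $Y=1-X$ and $b_i=1-c_i(\theta+2/M)$. A worker is *tested* if $b_i>0$.
2. For each tested $i$, each $\epsilon\in\{\delta,\infty\}$ and each $u\in\bar\epsilon\,\mathcal U$, estimate the mean of
$$h(Y)=\min\{\ln(1+uY),\epsilon\}-\ln(1+ub_i)$$
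by applying $\mathrm{Est}$ to the first term divided by $\bar\epsilon M$. Let $h_{i,\epsilon}$ be the function with the largest estimate. Let $d_{i,\epsilon}$ be the larger of that estimate and $\bar\epsilon/(4M^2)$.
3. Recruit each tested worker $n_i=\lceil(1+20/M)\max_\epsilon\ell_\epsilon/d_{i,\epsilon}\rceil$ times. Let $V_{i,\epsilon}$ be the sum of $h_{i,\epsilon}$ over these rewards.
4. (*Screening.*) Toss $V_{i,\delta}-\ell$ for each tested $i$. Restart if any coin shows tails.
5. (*Confirmation.*) Run $\lceil4M^2/\delta\rceil$ rounds. In each, recruit $v$ for $w$ slots and then toss $\delta(V_{i,\infty}-\ell_\infty)/M$ for each tested $i$. Restart as soon as some worker has more tails than heads in this step.
6. Recruit $v$ in all remaining slots.

### 4.3 Performance Analysis

**Theorem 4.1.** *DPW is $(\delta,w)$-private.*

*Proof:* The schedule and all parameters are functions of earlier coins, which can be read from the recruited identities. For a fixed worker sequence, only the coin slots therefore contribute reward-dependent factors in Definition 2.2.

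A reward collected by $\mathrm{Est}$ enters one coin. A reward from Step 3 enters only its own worker's coins in Steps 4 and 5, and at least $w$ slots separate any two of these. All other rewards are ignored. So a window contains at most one coin affected by a given reward.

That reward changes the tossed number by at most $\delta$, because the ranges of $h_{i,\delta}$ and $h_{i,\infty}$ have lengths at most $\delta$ and $M$. The Lipschitz property of the coin completes the proof. ■

For the rest of this section, assume (6) and take $B$ so large that $4/M$ is smaller than every positive $\sigma_i$. Within an attempt, let $\mathcal A$ be the event that every call of $\mathrm{Est}$ errs by at most $2M^{-4}$.

**Lemma 4.2.** *$\mathbb P(\mathcal A^c)=O(M^6e^{-M})$.*

*Proof:* Let $\eta=M^{-4}$, and consider a threshold $j\eta$ at distance at least $\eta$ from the true mean. By Hoeffding's inequality, the sum has the correct sign and magnitude at least $k\eta/2$, except with probability $e^{-k\eta^2/2}\le e^{-M}$. The coin then disagrees with that sign with probability at most $e^{-\delta k\eta/2}\le e^{-M}$.

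If all such coins are correct, the fraction of heads is within $2\eta$ of the mean. Steps 1 and 2 toss $O(M^6)$ coins. ■

**Lemma 4.3.** *An attempt reaches Step 6 with probability $1-o(1)$. On $\mathcal A$, the leader is optimal, suboptimal workers outside $\mathcal I$ are not tested, and every tested $i\in\mathcal I$ has*
$$n_i\le(1+o(1))\max\{L/K_i,\ \ell/D_i\}.$$

*Proof:* Condition on an outcome of Steps 1 and 2 in $\mathcal A$. All bounds below are uniform over such outcomes. We have $\rho_v\ge\theta-1/M$ and $\rho_*\le\theta+1/M$. Thus $v$ is optimal, and $\mathbb EY\ge b_i+1/M$ for every worker.

Fix a tested worker and $\epsilon$, and abbreviate $n=n_i$ and $d=d_{i,\epsilon}$. The choice $u=\bar\epsilon/M$ gives
$$\mathbb Eh\ge u/M-u^2/2\ge\bar\epsilon/(2M^2).$$
The estimates in Step 2 err by at most $2\bar\epsilon/M^3$. So $d$ equals the largest estimate, and $\mathbb Eh_{i,\epsilon}\ge(1-8/M)d$.

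As $M\ge20$, we have $\ell_\epsilon\le(1-10/M)nd$. Therefore
$$\mathbb EV_{i,\epsilon}-\ell_\epsilon\ge2nd/M\ge n\bar\epsilon/(2M^3).$$
Also $n\ge L/M$, because $d_{i,\infty}\le M$. The summands have range at most $\bar\epsilon M$. By Hoeffding's inequality,
$$V_{i,\epsilon}-\ell_\epsilon\ge\bar\epsilon L/(4M^4)$$
except with probability $e^{-L/(8M^9)}=o(1)$.

When these bounds hold, every coin in Steps 4 and 5 shows tails with probability at most $p=e^{-\bar\delta L/(4M^5)}=o(1)$. By the gambler's ruin formula, a worker's tails ever outnumber its heads with probability at most $p/(1-p)$. With Lemma 4.2, this proves the first assertion.

For suboptimal $i$ we have $b_i\le1-c_i\rho_*$, so only members of $\mathcal I$ can be tested. For them, $\mathbb Eh$ is at least the objective of (3) at $\mu=c_i\rho_*$.

For $\epsilon=\infty$, the grid becomes dense in $[0,\infty)$, and hence $d_{i,\infty}\ge K_i-o(1)$. For $\epsilon=\delta$, the objective is negative when $u>(e^\delta-1)/(1-\mu)=O(\bar\delta)$. For large $B$, the grid covers the remaining range with mesh $\bar\delta/M$. Thus $d_{i,\delta}\ge D_i-O(\bar\delta/M)=(1-o(1))D_i$ by (4). The bound on $n_i$ follows. ■

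**Lemma 4.4.** *Condition on any outcome of Steps 1 and 2 with a suboptimal leader. The number of non-coin slots in Steps 5 and 6, truncated at $T$, has expectation at most $1+2/\delta$.*

*Proof:* Since $\sigma_v>4/M$, either $\rho_v<\theta-2/M$ or $\rho_*>\theta+2/M$. So some $j\in\{v,*\}$ has $\mathbb EY<b_j$, and this worker is tested. Its functions satisfy
$$\mathbb Ee^{h(Y)}\le\frac{1+u\,\mathbb EY}{1+ub_j}\le1.$$
Hence $\mathbb Ee^{V_{j,\epsilon}}\le1$ for both values of $\epsilon$. Screening is therefore passed with probability at most $e^{-\ell}$, and $\mathbb P(V_{j,\infty}>L)\le e^{-L}$.

Suppose that screening is passed and $V_{j,\infty}\le L$. Given the rewards, worker $j$'s confirmation coins are independent, with heads probability $p\le e^{-\delta L/M^2}$. Surviving $m$ rounds requires at least $m/2$ heads. For large $B$, this has probability at most
$$(4p)^{m/2}\le e^{-m\delta L/(4M^2)}.$$
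So at most $2$ rounds are started in expectation, and Step 6 is reached with probability at most $e^{-L}$.

The expectation in the lemma is thus at most $2Te^{-L}+2we^{-\ell}\le1+2/\delta$. ■

**Theorem 4.5.** *Under (6), DPW satisfies $R\le\Gamma+o(\Lambda)$ on every instance.*

*Proof:* Fix a suboptimal worker $i$, and let $Z$ count its recruitments in the first $T$ slots of one attempt.

Steps 1 and 2 and all coins occupy $M^{O(1)}/\delta=o(L)$ slots. We always have $n_i=O(M^2\Lambda)$, so by Lemma 4.2, Step 3 contributes $o(\Lambda)$ to $\mathbb EZ$ outside $\mathcal A$. Lemmas 4.3 and 4.4 then give
$$\mathbb EZ\le\max\{L/K_i,\ \ell/D_i\}+o(\Lambda)$$
for $i\in\mathcal I$, and $\mathbb EZ=o(\Lambda)$ otherwise.

Attempts are independent and identically distributed, and each is the last with probability $1-o(1)$. By Wald's identity, $\mathbb Ez_i\le(1+o(1))\mathbb EZ$. Now apply (1). ■

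## 5 Evaluation against Lower Bounds

### 5.1 Evaluation Methodology

We compare the two algorithms with all policies that perform reasonably on every instance.

**Definition 5.1 (Admissibility).** Under (6), a family of policies indexed by $B$ is *admissible* if $\ln(1+\delta R)=o(\delta\Lambda)$ on every instance.

For fixed $\delta$, this is the usual consistency condition $R\le B^{o(1)}$. In general it implies that condition. It holds whenever $R=O(\Lambda)$ on every instance, so DPC and DPW are admissible.

We use the following standard consequence of data processing [17]. For probability measures $P,Q$ and an event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2.\tag{10}$$
Below, $\mathbb P'$ and $R'$ refer to an instance in which only $\nu_i$ is replaced, by $\nu_i'$. The next lemma is the double change of measure of [7], [16], applied to the first window.

**Lemma 5.2.** *Let $(X,\tilde X)$ be any pair with laws $\nu_i$ and $\tilde\nu$ on $[0,1]$, and put*
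$$J_\delta=\delta\,\mathbb P(X\ne\tilde X)+\mathrm{KL}(\tilde\nu\|\nu_i').$$
*Run a $(\delta,w)$-private policy for $t\le w$ slots, and let $z$ count the proposals of $i$. If $J_\delta<\infty$, every event $E$ determined by the proposals satisfies*
$$J_\delta\,\mathbb Ez\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2.$$

*Proof:* We define two laws of $(a,x,\tilde x)$, with $\tilde x_\tau=x_\tau$ for workers other than $i$. Under $P$, worker $i$ produces copies of $(X,\tilde X)$ and the policy reads $x$. Under $Q$, worker $i$ produces $\tilde x_\tau\sim\nu_i'$, the value $x_\tau$ follows the conditional law of $X$ given $\tilde X=\tilde x_\tau$, and the policy reads $\tilde x$. Then
$$\ln\frac{dP}{dQ}=\ln\prod_{\tau\le t}\frac{\Psi_\tau(a_\tau\mid a_{<\tau},x_{<\tau})}{\Psi_\tau(a_\tau\mid a_{<\tau},\tilde x_{<\tau})}+\sum_{\tau:a_\tau=i}\ln\frac{d\tilde\nu}{d\nu_i'}(\tilde x_\tau).$$
By privacy, the first term is at most $\delta$ times the number of slots with $x_\tau\ne\tilde x_\tau$. Taking expectations gives $\mathrm{KL}(P\|Q)\le J_\delta\,\mathbb Ez$. The proposals have law $\mathbb P$ under $P$ and law $\mathbb P'$ under $Q$, so (10) applies. ■

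**Lemma 5.3.** *Let $q_i<\mu<1$, $\delta_0\ge0$ and $\xi>0$. There are a pair $(X,\tilde X)$ and a law $\nu_i'$ with mean above $\mu$ such that $J_\delta\le(1+\xi)D_\delta(\nu_i,\mu)$ for all $\delta>0$ close enough to $\delta_0$.*

*Proof:* Work with $Y=1-X$, $\tilde Y=1-\tilde X$ and $b=1-\mu<\mathbb EY$. Let $b'\in(0,b)$.

*Case $\delta_0>0$.* Given $u>0$ and $\lambda\in[0,1]$, set $\tilde Y=0$ if $1+uY>e^{\delta_0}$, and do so with probability $\lambda$ in case of equality. Otherwise set $\tilde Y=Y$. Let
$$G(u,\lambda)=\mathbb E\,\frac{1+ub'}{1+u\tilde Y}.$$
For small $u$, $G=1+u(b'-\mathbb EY)+O(u^2)<1$. For large $u$, $G\ge(1+ub')e^{-\delta_0}>1$.

The function $G(\cdot,1)$ is right-continuous, with left limits $G(\cdot,0)$. At the smallest $u>0$ with $G(u,1)\ge1$, we therefore have $G(u,0)\le1$. As $G$ is affine in $\lambda$, some $\lambda$ gives $G(u,\lambda)=1$.

Define $\nu_i'$ by the density $(1+ub')/(1+uy)$ with respect to the law of $\tilde Y$. Integrating $1+uy$ shows that $y$ has mean $b'$ under this law. Its mean QoC is thus $1-b'>\mu$. Furthermore,
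$$J_{\delta_0}=\mathbb E\min\{\ln(1+uY),\delta_0\}-\ln(1+ub')\le D_{\delta_0}(\nu_i,\mu)+\ln(b/b').$$
Take $b'$ close to $b$. The claim follows because $J_\delta$ and $D_\delta$ are 1-Lipschitz in $\delta$, and $D_{\delta_0}>0$.

*Case $\delta_0=0$.* Obtain $\tilde Y$ by setting the values of $Y$ above a cutoff $y_0$ to zero, randomizing at the cutoff so that $\mathbb E\tilde Y=b'$. Let $p=\mathbb P(Y\ne\tilde Y)$. Then $y_0\ge b'$ and $p\ge\mathbb EY-b>0$.

Take $\nu_i'=\tilde\nu$, so that $J_\delta=\delta p$. The choice $u=\delta/y_0$ in (3) gives
$$\liminf_{\delta\to0}\frac{D_\delta(\nu_i,\mu)}{\delta}\ge\mathbb E\min\Big\{\frac Y{y_0},1\Big\}-\frac b{y_0}=p-\frac{b-b'}{y_0}\ge p-\frac{b-b'}{b'}.$$
Again take $b'$ close to $b$. ■

### 5.2 Evaluation Results

**Theorem 5.4.** *Under (6), every admissible family of $(\delta,w)$-private policies satisfies $R\ge\Gamma-o(\Lambda)$ on every instance. Hence DPW is optimal to first order for every $w$, and so is DPC for $w=1$. In particular, for fixed $\delta$ and $w=B^{\alpha+o(1)}$, the optimal coefficient of $\ln B$ is*
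$$\sum_{i\in\mathcal I}c_i\sigma_i\max\Big\{\frac1{K_i},\frac{\alpha}{D_i}\Big\}.\tag{11}$$

*Proof:* Fix $i\in\mathcal I$. We bound $\mathbb Ez_i$ in two ways.

The first argument is classical [9], [17]. Take any $\nu_i'$ with mean above $c_i\rho_*$, and let $E=\{c_iz_i<B/2\}$. Admissibility, (1) and (2) give $\mathbb P(E)\to1$ and $\mathbb P'(E)\le B^{-1+o(1)}$. The divergence between the two laws of the history is $\mathrm{KL}(\nu_i\|\nu_i')\,\mathbb Ez_i$. By (10) and (5),
$$\mathbb Ez_i\ge(1-o(1))\ln B/K_i.$$

For the second bound, suppose that $\mathbb Ez_i\le\ell/D_i-c\Lambda$ along a subsequence, for a constant $c>0$. We may assume that $\delta\to\delta_0$ along it. Since $D_i=\Theta(\delta)$, we have $\ell=\Theta(\delta\Lambda)\to\infty$ and $\mathbb Ez_i=O(\ell/\delta)$.

Fix $\xi>0$, and take the alternative of Lemma 5.3 with $\mu=c_i\rho_*$. It does not depend on $B$, so admissibility gives $\delta R'\le e^{o(\ell)}$.

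The first $t=\lfloor w/\kappa\rfloor$ proposals are always affordable. Let $z\le z_i$ count those of worker $i$, and let $E=\{z<t/2\}$. Because $\delta w=e^\ell-e$, Markov's inequality gives $\mathbb P(E^c)=O(\ell e^{-\ell})\to0$. On $E$, at least $t/2$ is spent on other workers, so (2) gives
$$\mathbb P'(E)=O(R'/w)\le e^{-\ell+o(\ell)}.$$
By Lemma 5.2,
$$\mathbb Ez_i\ge\frac{(1-o(1))\,\ell}{(1+\xi)D_i}.$$
Since $\ell/D_i=O(\Lambda)$, this is a contradiction for small $\xi$.

Thus $\mathbb Ez_i\ge\max\{\ln B/K_i,\ \ell/D_i\}-o(\Lambda)$, and (1) gives the lower bound. Theorems 3.7 and 4.5 match it. ■

For a Bernoulli worker with mean $q$, formula (3) gives $D_\delta=(1-q)\delta-\ln(\mu+(1-\mu)e^\delta)$ when $e^\delta q(1-\mu)\le\mu(1-q)$, and $D_\delta=D_\infty$ otherwise. This is the divergence of [7]. In the toy example, $K_i\approx0.3819$ and $D_i\approx0.03918$.

The last theorem does not assume (6).

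**Theorem 5.5.** *A family of $(\delta,w)$-private policies with $\limsup R/\ln B\le C(\nu)$ on every instance exists if and only if*
$$\frac{\ln(e+\delta w)}{\delta}=o(\ln B).$$

*Proof:* The condition implies (6) and $\ell/D_i=o(\ln B)$. It is therefore sufficient, by Theorem 4.5.

For necessity, take such a family and order the workers so that $1=c_1\le c_2\le\cdots$. For $\mu\in(1/2,1)$, let $\nu^\mu$ give worker 1 the constant QoC $\mu/c_2$ and all other workers the constant QoC $0$. Then $2\in\mathcal I$, and $c_i\sigma_i>1/2$ for $i\ge2$. Moreover,
$$C(\nu^\mu)\le\frac{N}{\ln(1/(1-\mu))}\to0\quad\text{as }\mu\to1.$$

Suppose first that (6) holds, but $\ell/\delta\ge c\ln B$ along a subsequence. The family is admissible and $D_2\le\delta$. Along that subsequence, Theorem 5.4 gives $R\ge(c/2-o(1))\ln B$ on $\nu^\mu$. This is a contradiction for $\mu$ close to $1$.

Suppose next that $\delta\ln B\le A$ along a subsequence, where $A\ge1$. Put $\eta=1/(16A)$, and let $Z$ count the proposals of workers other than 1. Choose $\mu$ so that, on $\nu^\mu$ and for large $B$,
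$$\mathbb EZ\le2R+1\le\eta\ln B.$$
Let $n=\lceil2\eta\ln B\rceil$, so that $\delta n\le1$ for large $B$ in the subsequence. As the alternative, give worker 2 the constant QoC $1$.

Stop the sequence of proposals at the $n$-th proposal of worker 2, or when the process ends. Until then, equal past proposals yield histories that differ in fewer than $n$ rewards. The laws $p,p'$ of the next proposal therefore satisfy $|\ln(p_a/p_a')|\le1$, and
$$\mathrm{KL}(p\|p')\le\sum_a(p_a-p_a')\ln\frac{p_a}{p_a'}\le2\sum_{a\ne1}|p_a-p_a'|\le4(1-p_1).$$
By the chain rule, the stopped sequences have divergence at most $4\,\mathbb EZ\le\frac14\ln B$.

Let $E$ be the event that worker 2 is proposed fewer than $n$ times. Markov's inequality gives $\mathbb P(E)\ge1/2$, and then (10) gives $\mathbb P'(E)\ge1/(4\sqrt B)$. By (2), $R'=\Omega(\sqrt B)$, which contradicts $R'=O(\ln B)$. ■

## 6 Related Works

Without privacy, the optimal constant for general reward laws is due to Burnetas and Katehakis [9] and Honda and Takemura [10]. The statistic $V_i$ in DPC comes from the dual formula of [10]. Logarithmic upper and lower bounds for budgeted bandits appear in [18], [19].

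For per-slot privacy, Tossou and Dimitrakakis [2] state a bound with an additive $O(1/\delta)$ term. It concerns unit costs, is stated for approximate privacy, and has the leading constant of UCB1. Theorems 3.6 and 3.7 hold for pure privacy, protect whole records, and reach the optimal constant.

For whole-sequence privacy, the closest work is that of Azize et al. [7]. Formula (11) reduces to their constant for $\alpha=1$, unit costs and Bernoulli rewards. Lemma 5.2 follows the technique of [7], [16]. Clipped log-likelihood ratios with a logistic decision go back to Canonne et al. [13], and Jacobsen et al. [14] found the exact growth rate of clipped statistics for simple hypotheses.

Luu [8] proved that *joint* differential privacy permits the non-private constant exactly when $\delta\ln B\to\infty$. His necessity proof also uses instances whose constant tends to zero. His algorithm relies on hiding which arm produced the protected reward, and joint privacy does not imply Definition 2.2, as the example in [8, Proposition 2] shows. In our model every recruitment is public.

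Window privacy bounds the loss over $t$ slots by $\delta\lceil t/w\rceil$, so it resembles gradual privacy expiration [20]. It differs from $w$-event privacy [21], where the window concerns the protected inputs. To our knowledge, the count penalty, the gradual confirmation test and the dependence of (11) on the window are new.

## 7 Discussion

The gain at small $w$ comes from the fact that privacy loss may accumulate across windows. DPC meets the definition stated in [1], but it does not give $\delta$-privacy against an observer of the entire campaign. By Theorem 5.5, no policy with its regret can. A platform facing such an observer can run DPW with $w=T$, whose regret for fixed $\delta$ is still $O(\ln B)$.

Both algorithms need $B$ in advance. The guarantee for DPW is asymptotic on each fixed instance, and we have neither optimized lower-order terms nor run simulations. The exact regret when $\delta\ln B$ stays bounded is not determined here.

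## 8 Conclusion

Under the privacy definition of [1], the $O(\log^2B)$ regret bound improves to $(C(\nu)+o(1))\ln B$, which is optimal even without privacy. When $w$ consecutive decisions must be protected and $\delta\ln B\to\infty$, an optimal policy recruits each worker $i\in\mathcal I$ about $\max\{\ln B/K_i,\ \ln(e+\delta w)/D_i\}$ times. Privacy is free to first order exactly when $\ln(e+\delta w)/\delta=o(\ln B)$.
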